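# Token Collapse: A Golden-Ratio Threshold for TSketches with k-Means Prototypes on Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The TSketch primitive of Zuo et al. represents a time series by its best-matching windows to $K$ prototypes learned by k-means. We determine how many different tokens this produces on Gaussian data. We consider $N=e^{(c+o(1))d}$ unnormalized windows of length $d\to\infty$, sliding or independent, from a stationary Gaussian process with a positive Hölder spectral density. The prototypes are the optimal k-means centers of the window distribution, with $d^{\Omega(1)}\le K\le e^{o(d)}$.

We prove that the number of windows needed to account for half of the tokens is $K^{\min(1,\beta)+o(1)}$, where $\beta=\theta^2/(1+\theta)$ and $\theta$ is an explicit increasing function of $c$. The exponent reaches one when $\theta$ is the golden ratio. For white noise this happens at $N=e^{(0.1721\ldots+o(1))d}$. Below the threshold, almost all tokens are copies of a few lowest-energy windows, even under exact search. Consequently, every search that hands each window to $K^{o(1)}$ prototypes has vanishing recall, and we find the exact exponent of the fan-out required. For independent windows, matching the same prototypes by inner product gives $K^{1-o(1)}$ tokens already at $N=K$.

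## 1 Introduction

Zuo et al. [17] tokenize a long time series in two stages. Offline, k-means clusters the subsequences, and the $K$ centers become prototypes. Online, each prototype selects its nearest window of the input, called a TSketch. Their search procedure, TSketcher, routes each of the $N$ windows to its nearest prototype, and each prototype inspects the windows it receives. Their Theorem 3.2 states a recall of at least $1-\exp(-\alpha(d)N/K)$. We ask how good a guarantee of this kind can be, and whether $K$ prototypes really yield $K$ tokens.

**Challenges:** ① The analysis in [17] draws prototypes independently from the data distribution, but the method uses cluster centers. These behave very differently. Moreover, optimal Gaussian k-means centers are unknown in general; even the three-point problem is the subject of recent work [3]. ② Sliding windows are dependent. ③ The quantities of interest are powers of $K$, while the usual large-deviation estimates lose factors $e^{o(d)}$, which can be much larger than $K$.

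**Our approach:** Averaging makes centers short. A typical window has squared norm of order $d$, but a k-means center has squared norm $O(\ln K)$. Its nearest window is therefore decided mainly by the energy of the window, which is the same for all prototypes. We describe the best match with an error of only $o(\ln K)$ in the exponent. We then derive everything needed about the centers from their optimality. Table 1 gives the outcome.

**Table 1: Optimal k-means prototypes in the model of Section 2.1, with $N=e^{(c+o(1))d}$. Equation 2 defines $\beta$ and $c_*$.**

| Property | $c=0$ | $0<c<c_*$ | $c\ge c_*$ |
|---|---|---|---|
| Effective number of tokens | $K^{o(1)}$ | $K^{\beta+o(1)}$ | $K^{1-o(1)}$ |
| Fan-out needed for recall $1-o(1)$ | $K^{1-o(1)}$ | $K^{1-\beta+o(1)}$ | $K^{o(1)}$ |

Within this model, our contributions are the following.

- **Collapse.** Almost every TSketch is among the $K^{\beta+o(1)}$ windows of lowest energy. This holds for every balanced fixed point of Lloyd's algorithm (Theorem 3.5).
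- **A limit on recall.** When $0<c<c_*$, the recall of TSketcher tends to zero, although $N/K$ is exponentially large. On white noise, a guarantee of the form stated in [17] can hold for k-means prototypes only if $\alpha(d)\le e^{-(0.1721\ldots-o(1))d}$ (Corollary 3.6).
- **Tightness.** Both exponents in Table 1 are exact for every optimal k-means solution (Theorem 3.8). For an explicit near-optimal fixed point on white noise, the recall of TSketcher itself jumps from zero to one at $c_*$ (Example 1).
- **A repair.** For independent windows, inner-product matching lowers the required number of windows from exponential in $d$ to $K$ (Proposition 4.1).

These results concern the space in which clustering and search are both performed. We do not model the encoder of [17], and we do not z-normalize windows.

**Organization.** Section 2 sets up the model. Section 3 proves the threshold, and Section 4 gives two case studies. Section 5 discusses earlier work, and Section 6 concludes. The appendix treats series of subexponential length.

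## 2 Background

### 2.1 Data model

Let $f$ be an even, Hölder continuous function on the circle with $\min f=\kappa>0$. We scale it so that $\max f=1$. Consider the centered stationary Gaussian process whose covariance at lag $k$ is $\frac1{2\pi}\int_{-\pi}^{\pi}f(x)\cos(kx)\,dx$. This includes white noise ($f\equiv1$) and all stable invertible ARMA processes. A window of length $d$ has law $\mu=\mathcal N(0,\Sigma)$.

We allow two models for the windows $T_1,\dots,T_N$.

- **Sliding:** $T_j=(x_j,\dots,x_{j+d-1})$ for a single realization of the process.
- **Independent:** the $T_j$ are i.i.d. with law $\mu$. For $f\equiv1$ this is the subsequence model of [17].

In both models, the windows are intervals of one centered Gaussian vector $X$ whose covariance satisfies $\kappa I\preceq\Gamma\preceq I$. Let $\Pi_j$ be the coordinate projection onto the $j$-th interval. We call a window *quieter* than another if it has smaller Euclidean norm.

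Write $L=\ln K$. Throughout, $f$ is fixed and
$$d\to\infty,\qquad \ln d=O(L),\qquad L=o(d),\qquad \frac{\ln N}{d}\to c\in[0,\infty). \tag{1}$$
"W.h.p." means with probability tending to one. The notation $o_P$ refers to convergence in probability. Estimates about prototype $i$ are uniform in $i$.

The function
$$h(\theta)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big[\ln(1+\theta f(x))-\frac{\theta f(x)}{1+\theta f(x)}\Big]dx$$
increases strictly from $0$ to $\infty$ on $[0,\infty)$. With $\varphi=(1+\sqrt5)/2$, define
$$\theta_c=h^{-1}(c),\qquad \beta=\frac{\theta_c^2}{1+\theta_c},\qquad c_*=h(\varphi). \tag{2}$$
Since $\varphi^2=1+\varphi$, we have $\beta<1$ exactly when $c<c_*$. For white noise, $c_*=\ln\varphi-\frac1{2\varphi}=0.1721\ldots$.

### 2.2 Prototypes and routing

Let $P_1,\dots,P_K\in\mathbb R^d$ be fixed prototypes, with Voronoi cells $V_i$ of mass $w_i=\mu(V_i)$. An *optimal k-means solution* minimizes $\mathbb E\min_i\|T-P_i\|^2$ for $T\sim\mu$.

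**Definition 1.** *The prototypes form a **Lloyd vocabulary** if $P_i=\mathbb E[T\mid T\in V_i]$ for all $i$ and $\min_iw_i\ge K^{-1-o(1)}$. A Lloyd vocabulary is **efficient** if its explained variance $\sum_iw_i\|P_i\|^2$ is at least $(2-o(1))L$.*

The *exact TSketch* $T_i^*$ is the window nearest to $P_i$. It is almost surely unique.

**Definition 2.** *The **effective number of tokens** $D$ is the least size of a set of windows that contains $T_i^*$ for at least half of the indices $i$.*

A *routing scheme* gives each prototype a candidate set of windows, possibly after seeing the entire series. Its *fan-out* is at most $r$ if no window belongs to more than $r$ candidate sets. Its *recall* is the expected fraction of indices $i$ whose candidate set contains $T_i^*$.

TSketcher first gives $P_i$ the windows in $V_i$, which is a scheme of fan-out one. It then fills each empty candidate set by copying a nonempty one.

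### 2.3 Standard tools

We use the following published facts. Here $G$ is a standard Gaussian vector, and $\sigma$ is the uniform probability measure on $S^{d-1}$.

- **Szegő's theorem** [5]. For continuous $\psi$, $\ d^{-1}\operatorname{tr}\psi(\Sigma)\to\frac1{2\pi}\int\psi(f(x))\,dx$.
- **Concentration** [14]. An $\ell$-Lipschitz function of $G$ deviates from its mean by $t$ with probability at most $2e^{-\Omega(t^2/\ell^2)}$. Under $\sigma$, the bound is $2e^{-\Omega(dt^2/\ell^2)}$.
- **Hanson–Wright** [14]. If $M$ has rank $O(b)$ and operator norm $O(1)$, and $0<\eta\le1$, then $G^\top MG$ deviates from its mean by $\eta b$ with probability at most $2e^{-\Omega(\eta^2b)}$.
- **Gaussian maxima** [14]. We have $\mathbb E\max_{k\le K}|\langle G,z_k\rangle|\le\sqrt{2\ln(2K)}\max_k\|z_k\|$. The maximum of $n$ independent standard normals is $(1+o(1))\sqrt{2\ln n}$, in mean and in probability.
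- **Hypercontractivity** [9]. If jointly Gaussian vectors $T,T'$ have all canonical correlations at most $\rho$, then $\Pr[T\in A,\,T'\in B]\le(\Pr[T\in A]\Pr[T'\in B])^{1/(1+\rho)}$.
- **Optimal quantizers** [4]. An optimal k-means solution for $\mu$ exists. Every such solution has cells of positive mass, and its centers are their centroids.

**Problem statement.** For k-means prototypes, determine $D$ and the least fan-out that permits recall tending to one, up to factors $K^{o(1)}$. □

## 3 The Golden-Ratio Threshold

### 3.1 The size of k-means prototypes

**Lemma 3.1.** *(a) The centroid $P$ of a set of mass $w$ satisfies $\|P\|^2\le2\ln(1/w)$. Hence a Lloyd vocabulary has $\max_i\|P_i\|^2\le(2+o(1))L$.*

*(b) Every optimal k-means solution is an efficient Lloyd vocabulary.*

*Proof.* (a) By Jensen's inequality and $\Sigma\preceq I$, we have $we^{\|P\|^2}\le\mathbb Ee^{\langle T,P\rangle}\le e^{\|P\|^2/2}$.

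(b) *Balance.* Let $V$ be a heaviest cell, with center $P$. The relative entropy of $\mu(\cdot\mid V)$ with respect to $\mu$ is at most $L$. In an eigenbasis of $\Sigma$, the measure $\mu$ is a product. So for some unit eigenvector $e$, the relative entropy of the marginal along $e$ is at most $L/d=o(1)$.

By Pinsker's inequality, this marginal is within $o(1)$ in total variation of a normal law of variance at least $\kappa$. It therefore gives mass at most $1/2$ to each interval of length $\sqrt\kappa$, and
$$t:=\mathbb E\big[\,|\langle T-P,e\rangle|\ \big|\ T\in V\big]\ge\sqrt\kappa/4.$$
Replacing $P$ by the two centers $P\pm te$ saves $\mu(V)t^2\ge\kappa/(16K)$ on $V$.

Now delete the center of a lightest cell other than $V$, of mass $w$, and assign that cell to a third center. By (a), this costs at most $8w\ln(1/w)$. Optimality forces $8w\ln(1/w)\ge\kappa/(16K)$, so $w\ge K^{-1-o(1)}$.

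*Efficiency.* For an optimal solution, the explained variance is the maximum of $\mathbb E\max_i(2\langle T,P_i\rangle-\|P_i\|^2)$ over sets of at most $K$ centers. Fix $\epsilon>0$ and an integer $M\ge2$, and let $n=\lfloor L/\ln M\rfloor$.

By Szegő's theorem, a positive fraction of the eigenvalues exceed $1-\epsilon$. Since $nM=o(d)$, we can form $n$ disjoint groups of $M$ such eigenvectors. Let $t$ be $\sqrt{1-\epsilon}$ times the expected maximum of $M$ standard normals. In each group, the largest coordinate of $T$ has mean at least $t$.

Use the $M^n\le K$ centers $t(e_1+\dots+e_n)$, with one eigenvector from each group. They achieve at least $nt^2$. Letting $M\to\infty$ and $\epsilon\to0$ gives $(2-o(1))L$. □

### 3.2 The law of a TSketch

We first control the dependence between distant windows.

**Lemma 3.2.** *There is an integer $H=d^{O(1)}$, with exponent depending only on $f$, such that every set $A$ with $p=\mu(A)\ge e^{-O(d)}$ satisfies the following.*

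*(a) If $|j-k|\ge H$, then $\Pr[T_j\in A,\,T_k\in A]\le(1+o(1))p^2$.*

*(b) If $Np/H\to\infty$, then w.h.p. some window lies in $A$.*

*Proof.* If $f$ has Hölder exponent $\tau\le1$, the covariance at lag $k$ is $O(k^{-\tau})$. Take $H=\lceil d^{4/\tau}\rceil$. The cross-covariance of $T_j$ and $T_k$ then has norm $O(d^{-3})$. Since $\Sigma\succeq\kappa I$, their canonical correlations are also $O(d^{-3})$. Hypercontractivity gives (a). For (b), apply Chebyshev's inequality to the number of hits among every $H$-th window. □

Next we tilt $\mu$ toward a point $P$ with $\|P\|^2=O(L)$. For bounded $\theta\ge0$, put
$$C=(\Sigma^{-1}+\theta I)^{-1},\qquad m=\theta CP,\qquad \nu=\mathcal N(m,C),$$
$$h_d(\theta)=\tfrac12\ln\det(I+\theta\Sigma)-\tfrac\theta2\operatorname{tr}C,$$
$$\mathcal E(t)=\tfrac12\big(\|t\|^2-\operatorname{tr}C\big),\qquad S(t)=\langle t,P\rangle-\mathcal E(t)-\tfrac\theta2P^\top CP.$$
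Thus $\mathcal E$ is a centered energy, and the window nearest to $P$ maximizes the score $S$. Completing the square gives
$$\frac{d\nu}{d\mu}=e^{h_d(\theta)+\theta S}. \tag{3}$$
The function $h_d$ increases from $0$ to $\infty$, and $h_d/d\to h$ by Szegő's theorem. We also have $\|m\|\le\|P\|$ and $\kappa'I\preceq C\preceq I/(1+\theta)$, where $\kappa'=(\kappa^{-1}+\theta)^{-1}$.

Write each point as $t=m+RC^{1/2}\omega$ with $R\ge0$ and $\omega\in S^{d-1}$. Under $\nu$, the variables $R\sim\chi_d$ and $\omega\sim\sigma$ are independent. In these coordinates,
$$S=\tfrac12(\operatorname{tr}C-qR^2)+lR+z, \tag{4}$$
where
$$q=\omega^\top C\omega\in[\kappa',1],\qquad l=\langle C^{1/2}\omega,P-m\rangle=O(\sqrt L),\qquad z=\tfrac12\langle m,P-m\rangle=O(L).$$

**Lemma 3.3.** *(a) For every real $y$ and measurable $W\subseteq S^{d-1}$,*
$$\nu\big(S\in[y,y+1],\ \omega\in W\big)=O\big(d^{-1/2}\sigma(W)\big).$$
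*(b) If $|y|\le L$, then $\nu(S\in[y,y+1])\ge d^{-1/2}K^{-o(1)}$.*

*Proof.* Fix $\omega$. Since $l=o(\sqrt d)$, Equation 4 gives $\partial S/\partial R\le-\kappa'\sqrt d/4$ for $R\ge\sqrt d/2$. The density of $R$ is at most one, and $\Pr[R<\sqrt d/2]=O(1/d)$. Integrating over $W$ proves (a).

For (b), note that $\mathbb Eq=\operatorname{tr}C/d$, $\operatorname{Var}q=O(1/d)$, and $\mathbb El^2=O(L/d)$. So for at least half of all directions, the value of $S$ at $R=\sqrt d$ is $O(\sqrt d+L)$ in absolute value.

On $[\sqrt d/2,2\sqrt d]$ we have $-\partial S/\partial R=\Theta(\sqrt d)$. For each such direction, $S\in[y,y+1]$ therefore holds on an interval of radii of length $\Omega(d^{-1/2})$. This interval lies within $O(1+L/\sqrt d)=o(\sqrt d)$ of $\sqrt d$.

By Stirling's formula, the $\chi_d$ density at $\sqrt d+x$ is at least $e^{-O(1+x^2)}$ for $|x|\le\sqrt d/2$. On our interval it is at least $e^{-O(1+L^2/d)}=K^{-o(1)}$. □

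Let $\Phi(t)=(\langle t,P_k\rangle)_{k\le K}$ be the profile of $t$. The next lemma says that the profile of a TSketch behaves like that of a sample from $\nu$.

**Lemma 3.4 (Gaussian proxy).** *Let $c>0$ and $\max_k\|P_k\|^2=O(L)$. Take $P=P_i$, and define $\theta$ by $h_d(\theta)=\ln(N/\sqrt d)$, so that $\theta\to\theta_c>0$. Then:*

*(a) $S(T_i^*)=o_P(L)$.*

*(b) If $g:\mathbb R^K\to\mathbb R$ is $O(1)$-Lipschitz in the maximum norm, then*
$$g(\Phi(T_i^*))=\mathbb E\,g\big(\Phi(m+C^{1/2}G)\big)+o_P(L).$$

*Proof.* Equation 3 now reads $N\,d\mu=\sqrt d\,e^{-\theta S}d\nu$. Summing Lemma 3.3(a) over unit intervals gives
$$N\mu(S\ge y,\ \omega\in W)=O\big(e^{-\theta y}\sigma(W)\big). \tag{5}$$
This bound holds for any $P$ with $\|P\|^2=O(L)$, including $P=0$.

(a) Fix $\epsilon\in(0,1)$. By Equation 5, w.h.p. no window has score above $\epsilon L$. It remains to find a window in $A=\{S\ge-\epsilon L\}$. Let $p=\mu(A)$. Lemma 3.3(b) gives $Np\ge K^{\theta\epsilon-o(1)}$.

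To handle nearby windows, consider
$$\psi(x)=\ln\mathbb E\exp\big(\theta(1-x)S(T_j)+\theta xS(T_k)\big),\qquad 0\le x\le1.$$
By Equation 3, $\psi(0)=\psi(1)=\ln(\sqrt d/N)$. The second derivative $\psi''(x)$ is $\theta^2$ times the variance of $S(T_k)-S(T_j)$ under the corresponding tilted law of $X$. That law is Gaussian, with covariance at least $\kappa'I$.

The difference $S(T_k)-S(T_j)$ equals $\frac12X^\top(\Pi_j-\Pi_k)X$ plus a linear term. Centered linear and quadratic terms of a Gaussian vector are uncorrelated. The variance is therefore at least
$$\tfrac12\kappa'^2\|\Pi_j-\Pi_k\|_F^2\ge\kappa'^2\min(|j-k|,d).$$
Markov's inequality and strong convexity now give
$$\Pr[T_j\in A,\,T_k\in A]\le K^{\theta\epsilon}e^{\psi(1/2)}\le p\,K^{O(1)}e^{-\Omega(\min(|j-k|,\,d))},$$
where we used $d\le K^{O(1)}$.

For fixed $j$, use the trivial bound $p$ for lags up to a suitable multiple of $L$, and this estimate for the other lags below $H$. Their sum is $O(Lp)$, because $HK^{O(1)}e^{-\Omega(d)}\to0$. Lemma 3.2(a) covers the remaining lags. The number of windows in $A$ thus has mean $Np$ and variance $O(LNp)+o((Np)^2)=o((Np)^2)$. It is positive w.h.p.

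(b) Let $(R^*,\omega^*)$ be the coordinates of $T_i^*$. If $\sigma(W)\le K^{-\eta}$ for a fixed $\eta>0$, then (a) and Equation 5 give
$$\Pr[\omega^*\in W]\le o(1)+O(K^{\theta\epsilon-\eta})\to0, \tag{6}$$
on choosing $\epsilon$ small enough.

Put $\widetilde T=m+\sqrt d\,C^{1/2}\omega^*$, and let $F$ be $O(\sqrt L)$-Lipschitz on $\mathbb R^d$. By concentration, $F(m+\sqrt d\,C^{1/2}\omega)$ deviates from its $\sigma$-mean by $\epsilon L$ on a set of measure at most $2K^{-\Omega(\epsilon^2)}$. That mean is within $O(\sqrt L)$ of $\mathbb EF(m+C^{1/2}G)$, since $\mathbb E|R-\sqrt d|=O(1)$. Equation 6 yields
$$F(\widetilde T)=\mathbb EF(m+C^{1/2}G)+o_P(L). \tag{7}$$

The same argument gives $q(\omega^*)=\operatorname{tr}C/d+o_P(1)$. Together with (a) and Equation 4, this implies $R^*/\sqrt d\to1$ in probability.

Applying Equation 7 to $F(t)=\|\Phi(t-m)\|_\infty$ shows that $\|\Phi(\widetilde T-m)\|_\infty=O(L)$ w.h.p. Since $T_i^*-\widetilde T=(R^*/\sqrt d-1)(\widetilde T-m)$, we obtain $\|\Phi(T_i^*)-\Phi(\widetilde T)\|_\infty=o_P(L)$. Equation 7 with $F=g\circ\Phi$ completes the proof. □

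### 3.3 Collapse below the threshold

**Theorem 3.5 (Token collapse).** *Assume (1), and let $\max_i\|P_i\|^2\le(2a+o(1))L$ for a constant $a>0$. For every fixed $\epsilon>0$ and every $i$, w.h.p. $T_i^*$ is among the $K^{a\beta+\epsilon}$ quietest windows. For a Lloyd vocabulary, this holds with $a=1$.*

*Proof.* Appendix A.1 treats $c=0$. Let $c>0$. Lemma 3.4(b), applied to the $i$-th coordinate, gives $\langle T_i^*,P_i\rangle=\theta P_i^\top CP_i+o_P(L)$. Substituting into the definition of $S$ and using Lemma 3.4(a), we get
$$\theta\mathcal E(T_i^*)=\tfrac{\theta^2}2P_i^\top CP_i+o_P(L)\le\frac{\theta^2\|P_i\|^2}{2(1+\theta)}+o_P(L)\le a\beta L+o_P(L).$$
For $P=0$ we have $S=-\mathcal E$. By Equation 5, the expected number of windows with $\theta\mathcal E\le(a\beta+\epsilon/2)L$ is $O(K^{a\beta+\epsilon/2})$. Markov's inequality finishes the proof. The last assertion follows from Lemma 3.1(a). □

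The set of quietest windows does not depend on $i$. When $\beta<1$, almost all prototypes therefore choose from a common pool of $o(K)$ windows.

**Corollary 3.6 (Limits on recall).** *Assume (1) with $c<c_*$, and take any Lloyd vocabulary.*

*(a) For fixed $\epsilon>0$, every routing scheme of fan-out at most $K^{1-\beta-\epsilon}$ has recall $o(1)$.*

*(b) If $N\ge HK^2$, with $H$ as in Lemma 3.2, then TSketcher has recall $o(1)$, including its step that fills empty sets. The condition on $N$ holds automatically when $c>0$.*

*(c) If the recall of TSketcher with optimal k-means prototypes is at least $1-\exp(-\alpha(d)N/K)$ for all $N$ and $K$, then $\alpha(d)\le e^{-(c_*-o(1))d}$.*

*Proof.* (a) The $K^{\beta+\epsilon/2}$ quietest windows reach at most $K^{1-\epsilon/2}$ prototypes. By Theorem 3.5, the expected number of prototypes whose TSketch is any other window is $o(K)$.

(b) We have $Nw_i/H\ge K^{1-o(1)}$. By Lemma 3.2(b), the expected number of empty candidate sets is $o(K)$. Filling them adds $o(1)$ to the recall, so (a) applies.

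(c) Take $K=d$ and $N=\lceil e^{cd}\rceil$ with $0<c<c_*$. By (b) and Lemma 3.1(b), $\alpha(d)N/K\to0$. Let $c$ increase to $c_*$. □

**Time complexity analysis.** Corollary 3.6 bounds fan-out and is not a lower bound on running time. In fact, the collapse gives a fast search. Running sums and selection find the $K^{\beta+\epsilon}$ quietest sliding windows in $O(N+d)$ operations. Comparing only these with all prototypes takes $O(dK^{1+\beta+\epsilon})$ operations and has recall $1-o(1)$ for a Lloyd vocabulary. Below the threshold, however, the returned tokens are mostly duplicates.

### 3.4 Tightness for every efficient vocabulary

A Lloyd vocabulary could a priori consist of tight groups of centers that share their best matches. The next lemma rules this out, at the level of exponents, when the vocabulary is efficient.

**Lemma 3.7.** *Take an efficient Lloyd vocabulary. Fix $\gamma>0$ and let $u=\min(1,\sqrt\gamma)$. There is a set $\mathcal A$ of $K-o(K)$ indices such that, uniformly for $i\in\mathcal A$,*
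$$\|P_i\|^2=(2+o(1))L,\qquad\|(I-\Sigma)P_i\|=o(\sqrt L), \tag{8}$$
$$\mathbb E\ln\sum_{k\in\mathcal A}\exp\big(u\langle\sqrt\gamma P_i+G,\ P_k-P_i\rangle\big)\le(1-u^2+o(1))L. \tag{9}$$

*Proof.* Let $T,T'$ be independent with law $\mu$, and set $Y=uT+\sqrt{1-u^2}\,T'$, which also has law $\mu$. Define
$$\ell(t)=\max_k\big(\langle t,P_k\rangle-\tfrac12\|P_k\|^2\big),\qquad F(y)=\ln\sum_{k\le K}e^{u\langle y,P_k\rangle}.$$
Both functions are $O(\sqrt L)$-Lipschitz. The centroid condition and efficiency give $\mathbb E\ell(T)=\frac12\sum_kw_k\|P_k\|^2\ge(1-o(1))L$. Lemma 3.1(a) gives $\mathbb Ee^{F(Y)}\le K^{1+u^2+o(1)}$.

For each fixed $\epsilon>0$, concentration and Markov's inequality show that the event
$$\mathcal G=\big\{\ell(T)\ge(1-\epsilon)L,\quad F(Y)\le(1+u^2+\epsilon)L\big\}$$
fails with probability at most a fixed negative power of $K$. Since $K\min_kw_k=K^{-o(1)}$, we can let $\epsilon\to0$ slowly enough that $\Pr[\mathcal G^c]=o(K\min_kw_k)$. Define
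$$\mathcal A=\{i:\Pr[\mathcal G\mid T\in V_i]\ge1/2\}.$$
At most $2\Pr[\mathcal G^c]/\min_kw_k=o(K)$ indices are omitted.

*Proof of (8).* Fix $i\in\mathcal A$, and write $\|P_i\|^2=2xL$ and $P_i^\top\Sigma P_i=2vL$. Then $v\le x\le1+o(1)$. On $\mathcal G\cap\{T\in V_i\}$ we have $\langle T,P_i\rangle\ge(1-\epsilon+x)L$. The Gaussian tail bound gives
$$K^{-1-o(1)}\le\frac{w_i}2\le\exp\Big(-\frac{(1-\epsilon+x)^2}{4v}L\Big).$$
Hence $(1-x)^2+4(x-v)\le o(1)$. Both terms are nonnegative, so both tend to zero. Since $(I-\Sigma)^2\preceq I-\Sigma$, Equation 8 follows.

We record a consequence. If $\psi$ is $O(1)$-Lipschitz on $[\kappa,1]$, then Equation 8 and the bound on Gaussian maxima give
$$\max_{k\in\mathcal A}\|\psi(\Sigma)P_k-\psi(1)P_k\|=o(\sqrt L),\qquad \mathbb E\max_{k\in\mathcal A}\big|\langle G,\psi(\Sigma)P_k-\psi(1)P_k\rangle\big|=o(L). \tag{10}$$

*Proof of (9).* Shift the law of $T$ to $\mathcal N(\Sigma P_i,\Sigma)$. The likelihood ratio is $\exp(\langle T,P_i\rangle-\frac12P_i^\top\Sigma P_i)$, which is at least $e^{\ell(T)}$ on $V_i$. Under the shifted law, $\mathcal G$ therefore has probability at least $K^{1-\epsilon}w_i/2=K^{-o(1)}$.

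Under that law, $Y\sim\mathcal N(u\Sigma P_i,\Sigma)$. By concentration, a deviation of $F(Y)$ from its mean by a fixed multiple of $L$ has probability at most a fixed negative power of $K$. Comparing the two probabilities gives
$$\mathbb EF(u\Sigma P_i+\Sigma^{1/2}G)\le(1+u^2+o(1))L.$$

Restrict the sum in $F$ to $\mathcal A$. Log-sum-exp is 1-Lipschitz in the maximum norm, so Equation 10 lets us replace $\Sigma$ and $\Sigma^{1/2}$ by $I$ at a cost of $o(L)$. Subtracting $\mathbb E\,u\langle uP_i+G,P_i\rangle=(2u^2+o(1))L$ leaves
$$\mathbb E\ln\sum_{k\in\mathcal A}\exp\big(u\langle uP_i+G,\ P_k-P_i\rangle\big)\le(1-u^2+o(1))L.$$
Finally, $\langle P_i,P_k-P_i\rangle\le o(L)$ by Equation 8 and Cauchy–Schwarz. Raising the coefficient of $P_i$ from $u$ to $\sqrt\gamma$ thus adds at most $o(L)$. □

**Theorem 3.8 (Exact exponents).** *Assume (1). For every efficient Lloyd vocabulary, and hence for every optimal k-means solution,*
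$$\frac{\ln D}{\ln K}\longrightarrow\min(1,\beta)\quad\text{in probability}.$$
*Moreover, there is a set of $K-o(K)$ prototypes, independent of the input series, with the following property. For every fixed $\epsilon>0$, routing each window to its $\lceil K^{\max(0,1-\beta)+\epsilon}\rceil$ nearest prototypes in this set (or to all of them, if there are fewer) has recall $1-o(1)$.*

*Proof.* The upper bound on $D$ follows from Theorem 3.5, Markov's inequality and $D\le K$. For $c=0$ the other claims are trivial, so let $c>0$.

Apply Lemma 3.7 with $\gamma=\beta$, and fix $i\in\mathcal A$. With $\theta$ as in Lemma 3.4, define
$$g(x)=\ln\sum_{k\in\mathcal A}\exp\big(u\sqrt{1+\theta}\,(x_k-x_i)\big).$$
The matrices $\theta C$ and $C^{1/2}$ are Lipschitz functions of $\Sigma$. The values of these functions at $1$ are $\theta/(1+\theta)$ and $(1+\theta)^{-1/2}$. By Equation 10 and $\theta\to\theta_c$,
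$$\mathbb E\max_{k\in\mathcal A}\Big|\sqrt{1+\theta}\,\langle m+C^{1/2}G,P_k\rangle-\langle\sqrt\beta P_i+G,P_k\rangle\Big|=o(L).$$
Lemma 3.4(b) and Equation 9 now give $g(\Phi(T_i^*))\le(1-u^2)L+o_P(L)$.

Suppose that $k\in\mathcal A$ and that $P_k$ is at least as near to $T_i^*$ as $P_i$ is. Then
$$\langle T_i^*,P_k-P_i\rangle\ge\tfrac12\big(\|P_k\|^2-\|P_i\|^2\big)\ge-o(L),$$
so $k$ contributes at least $K^{-o(1)}$ to the sum defining $g$. There are thus at most $K^{1-u^2+o_P(1)}$ such indices. Since $1-u^2=\max(0,1-\beta)$, the routing claim follows.

Let $r$ be the fan-out of this scheme. W.h.p. at least $5K/6$ prototypes receive their exact TSketch. A set of $D$ windows as in Definition 2 supplies at least $K/3$ of them. Hence $Dr\ge K/3$, which is the lower bound on $D$. □

## 4 Case Studies

Both studies are analytical; we report no experiments.

### 4.1 A sharp transition for TSketcher

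Above the threshold, Theorem 3.8 uses fan-out $K^\epsilon$. The next example shows that $c_*$ in Corollary 3.6(b) cannot be increased, even for the unmodified algorithm.

**Example 1.** Take white noise and $K\le d$. Partition $\mathbb R^d$ according to which of the first $K$ coordinates is largest. If $M$ is the expected maximum of $K$ standard normals, the centroids are
$$P_i=\frac{KM}{K-1}\Big(e_i-\frac1K\sum_{k\le K}e_k\Big).$$
They have equal squared norms $(2+o(1))L$ and negative mutual inner products. Their Voronoi cells are the cells of the partition, so they form an efficient Lloyd vocabulary.

Let $c>0$, and apply Lemma 3.4(b) to $g(x)=x_i-\max_{k\ne i}x_k$. Here $m=\frac{\theta}{1+\theta}P_i$ and $C=I/(1+\theta)$. The bound on Gaussian maxima gives
$$g(\Phi(T_i^*))\ge2\Big(\frac{\theta_c}{1+\theta_c}-\frac1{\sqrt{1+\theta_c}}\Big)L+o_P(L).$$
The coefficient is positive exactly when $\theta_c>\varphi$, and then $T_i^*\in V_i$ w.h.p. Thus the recall of TSketcher tends to one for $c>c_*$. By Corollary 3.6(b), it tends to zero for $0<c<c_*$.

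### 4.2 Removing the collapse

The collapse comes from the small norms of the centers. If all prototypes are multiplied by a factor tending to infinity, the best match of $P_i$ becomes the window maximizing $\langle T_j,P_i\rangle$. This attains the best possible exponent, since $D\le\min(N,K)$ always.

**Proposition 4.1.** *Assume (1), independent windows, an efficient Lloyd vocabulary, and $N=K^{\gamma+o(1)}$ for a fixed $\gamma>0$. If $T_i^*$ is redefined to maximize $\langle T_j,P_i\rangle$, then $\ln D/\ln K\to\min(1,\gamma)$ in probability.*

*Proof.* Take $\mathcal A$ from Lemma 3.7, fix $i\in\mathcal A$, and put $v=\Sigma P_i/\sqrt{P_i^\top\Sigma P_i}$, so that $\|v\|\le1$. Write $T_j=\zeta_jv+T_j^\perp$, where $\zeta_j=\langle T_j,P_i\rangle/\sqrt{P_i^\top\Sigma P_i}$ is standard normal and independent of $T_j^\perp$.

The match depends only on the $\zeta_j$, whose maximum is $(1+o_P(1))\sqrt{2\gamma L}$. By Equation 8, we can therefore couple it with $G$ so that
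$$\big\|T_i^*-\sqrt\gamma P_i-\Sigma^{1/2}G\big\|=o_P(\sqrt L).$$
Concentration and Equations 9 and 10 give
$$\ln\sum_{k\in\mathcal A}e^{u\langle T_i^*,P_k-P_i\rangle}\le(1-u^2)L+o_P(L).$$
The last two paragraphs of the proof of Theorem 3.8 apply with $\gamma$ in place of $\beta$, and give $D\ge K^{u^2-o_P(1)}$. □

## 5 Related Work

### 5.1 Hubness and subsequence clustering

Radovanović et al. [10] showed that points near the mean of high-dimensional data become the nearest neighbors of many others. Salvy et al. [11] give a recent account. Shigeto et al. [13] observed that shrinking the queries, as ridge regression does, strengthens this effect. The qualitative mechanism behind Theorem 3.5 is due to this literature. Our contribution is the exact exponent and threshold when the queries are k-means centers, including for overlapping windows.

Schilling [12] studied mutual nearest neighbors within one sample. The recall of TSketcher's routing step is a two-set version of this probability. Theorem 3.2 of [17] concerns independently sampled prototypes, and we do not use it. Keogh and Lin [6] found that k-means centers of sliding windows can say little about the data. Their concern is the centers, whereas ours is the windows that the centers retrieve.

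### 5.2 Best matches in random codebooks

The closest mathematical work is in lossy compression. Zamir and Rose [16] and Dembo and Kontoyiannis [2] analyze matches in a random codebook by exponential tilting. Kontoyiannis and Zamir [7] identify the limiting empirical law of the first match and bound the entropy of its index by a mutual information. That entropy is an analogue of $\ln D$, and we take the tilting idea from these papers.

The bound in [7] is for queries from a stationary source and independent codewords, with accuracy $o(d)$. It cannot separate $D=1$ from $D=K$ when $\ln K=o(d)$. Theorem 3.8 gives matching bounds with accuracy $o(\ln K)$, for an optimized set of queries and dependent windows.

Three further ideas have precedents. The factor $\sqrt d$ in Lemma 3.4 is a Bahadur–Rao correction [1]. Lemma 3.7 is in the spirit of the result of Weissman and Ordentlich [15] that good source codes imitate the optimal test channel. The perturbation in Appendix A.1 resembles isolation arguments [8].

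## 6 Conclusion

In the Gaussian model of Section 2.1, optimal k-means prototypes yield $K^{1-o(1)}$ effective tokens exactly when $c\ge h(\varphi)$. For shorter series, the exact TSketches concentrate on the quietest windows, so a more accurate search cannot restore their diversity. Changing the matching rule can, at least for independent windows.

We have not determined whether fan-out one suffices above the threshold for *optimal* k-means prototypes. We also leave open non-Gaussian data, learned encoders, and vocabularies with $\ln K$ proportional to $d$.

## A Appendix

### A.1 Proof of Theorem 3.5 for $c=0$

Here $\beta=0$. We show that the TSketch has nearly minimal energy, and then that only $K^{o(1)}$ windows do.

*Proof.* Write $P=P_i$, and choose constants $A_0,A$ such that $\|P\|^2\le A_0L$ and $H\sqrt d\le K^{A-1}$. Define $\theta$ by
$$h_d(\theta)=\max(0,\ \ln N-AL).$$
Since $\ln N=o(d)$, we have $\theta\to0$. Let $\mathcal E_j=\mathcal E(T_j)$, and let $J$ be the index of the quietest window.

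If $\theta>0$, Equation 3 and Lemma 3.3(b), with the point $0$ in place of $P$, give
$$N\mu(\mathcal E\le0)\ge K^{A-o(1)}d^{-1/2}\ge HK^{1-o(1)}.$$
By Lemma 3.2(b), $\theta\mathcal E_J\le0$ w.h.p. This is also trivially true when $\theta=0$.

Let $Q_j$ be the law of $X$ reweighted by $e^{h_d(\theta)-\theta\mathcal E_j}$. It is centered Gaussian with covariance $\Gamma_j=(\Gamma^{-1}+\theta\Pi_j)^{-1}$. Since $Ne^{-h_d(\theta)}\le K^A$, any events $E_1,\dots,E_N$ satisfy
$$\sum_j\Pr[E_j]\le K^A\max_j\mathbb E_{Q_j}\big[e^{\theta\mathcal E_j}\mathbf 1_{E_j}\big]. \tag{11}$$

**Step 1: the TSketch has nearly minimal energy.** Put $\xi_j=\langle T_j,P\rangle$ and $B=A+2A_0+1$. Under $Q_j$, the variable $\xi_j$ is centered normal with variance at most $A_0L$. For the events
$$E_j=\{|\xi_j|>BL,\ \theta\mathcal E_j\le|\xi_j|\},$$
the right side of Equation 11 is at most $K^{A-B}\max_j\mathbb E_{Q_j}e^{2|\xi_j|}\le2/K$. So w.h.p. none of them occurs. In particular, $|\xi_J|\le BL$.

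The index $j$ of the TSketch satisfies $\mathcal E_j\le\mathcal E_J+\xi_j-\xi_J$. If $|\xi_j|>BL$, then $\theta\mathcal E_j\le2\theta|\xi_j|\le|\xi_j|$, so $E_j$ would occur. Hence w.h.p. this index belongs to
$$\mathcal Q=\{j:\mathcal E_j\le\mathcal E_J+2BL\}.$$
The set $\mathcal Q$ is an initial segment of the energy order. It suffices to prove that $|\mathcal Q|\le K^\epsilon$ w.h.p.

**Step 2: these windows have typical ends.** Choose an integer $b\le\min(L^2,d/2)$ with $b/L\to\infty$. The *end blocks* of window $j$ are its first $b$ and last $b$ coordinates. Let $\Pi$ project onto their union, and put $\eta=2\theta+(L/b)^{1/3}$, which tends to zero. Call $j$ *typical* if each end block has squared norm in $[\kappa b/2,\,2b]$ and
$$X^\top\Pi\,\Gamma^{-1}X\ge(2-\eta)b.$$

Under $Q_j$, each end block has mean squared norm between $(\kappa-o(1))b$ and $b$. The displayed quadratic form has mean
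$$\operatorname{tr}(\Pi\,\Gamma^{-1}\Gamma_j)=2b-\theta\operatorname{tr}(\Pi\,\Gamma_j)\ge2b(1-\theta).$$
All three forms have rank $O(b)$ and norm $O(1)$. By Hanson–Wright, $j$ is atypical under $Q_j$ with probability at most $6\exp(-\Omega(L(b/L)^{1/3}))$. This is smaller than every fixed power of $1/K$.

W.h.p. every $j\in\mathcal Q$ has $\theta\mathcal E_j\le2\theta BL\le L$. Apply Equation 11 to the events $\{j\text{ atypical},\ \theta\mathcal E_j\le L\}$. It shows that w.h.p. every member of $\mathcal Q$ is typical.

**Step 3: few typical windows have nearly minimal energy.** Fix $j$, and let $E$ be the event that $j$ is typical and belongs to $\mathcal Q$. Put $\delta=10BL/(\kappa b)$, which tends to zero. Consider the invertible map $X\mapsto(I-\delta\Pi)X$, which shrinks the two end blocks.

On $E$, each block lowers the energy of window $j$ by at least $\delta\kappa b/4>2BL$. A window $k$ with $|k-j|\ge b$ misses at least one block entirely. After the map, every such window is therefore louder than window $j$. So the image of $E$ lies in the event $\{|J-j|<b\}$.

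On $E$, the logarithm of the Jacobian times the Gaussian density ratio is
$$2b\ln(1-\delta)+\delta X^\top\Pi\,\Gamma^{-1}X-\tfrac{\delta^2}2X^\top\Pi\,\Gamma^{-1}\Pi X\ \ge\ -\eta\delta b-O(\delta^2b)=-o(L).$$
A change of variables gives $\Pr[E]\le K^{o(1)}\Pr[|J-j|<b]$, uniformly in $j$.

Summing over $j$, the expected number of typical members of $\mathcal Q$ is at most $2bK^{o(1)}=K^{o(1)}$. Markov's inequality and Step 2 give $|\mathcal Q|\le K^\epsilon$ w.h.p. □
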